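# Sharp Run Lengths for Contrastive Divergence in Partially Connected Gaussian Diffusions

Claude

*Autonomous unpublished manuscript*

**This letter determines how long a Gaussian diffusion must run during contrastive divergence (CD) learning when only some of its units are connected. CD statistics are computed exactly, and time is measured in relaxation times of the maximum likelihood (ML) network. We ask for the run length beyond which every fixed point of CD has an equilibrium distribution, for every graph on $n$ units and every target that has an ML solution. The answer is $\frac12\log n-\Theta(\log\log n)$ if the diffusion starts at the data, and $\frac14\log n-\Theta(\log\log n)$ if it starts at the equilibrium mean. Slightly longer runs make the likelihood of every fixed point nearly optimal. For slightly shorter runs we construct graphs and Gaussian targets, with all first moments matched, for which no fixed point has an equilibrium distribution.**

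## 1 Introduction

CD replaces the equilibrium averages of ML learning with averages taken after a short run (Hinton, 2002). Movellan (2008) studied it in fully connected Gaussian diffusions and concluded that, once the first moments are matched, a run of any length leads to the ML solution. He also proposed moving the state to the equilibrium mean before turning on the noise. Here we ask how far that conclusion and that proposal extend when some synapses are absent.

It is known that CD can be biased (MacKay, 2001; Carreira-Perpiñán & Hinton, 2005). Jiang, Wu, Jin, and Wong (2018) and Glaser, Huang, and Gretton (2024) give run lengths that suffice in exponential families. They assume that the target belongs to the model and that learning is confined to a compact set on which the sampler mixes uniformly. We make neither assumption.

Two earlier observations are closest to ours. Forbes and Lauritzen (2015) note that score matching, the short-run limit of CD (Hyvärinen, 2007), can return a Gaussian precision matrix that is not positive definite (p.d.). Agoritsas, Catania, Decelle, and Seoane (2023) find nonphysical solutions in fully connected Gaussian models trained with short runs from a fixed initial distribution. Both failures occur within a fraction of one relaxation time. We show that failure can persist for an unbounded number of relaxation times, and we find that number to leading order.

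Consider $n$ units that evolve according to

$$dX_t=\theta(\gamma-X_t)\,dt+\sqrt2\,dB_t. \tag{1.1}$$

The temperature has been scaled to 1. The weight matrix $\theta$ belongs to the space $\mathcal L$ of symmetric matrices that vanish outside the diagonal and the edges of a given graph. Let $P$ be the projection that sets all other entries to zero. The process is defined at finite times for every $\theta\in\mathcal L$. It has an equilibrium distribution, $\mathcal N(\gamma,\theta^{-1})$, exactly when $\theta$ is p.d.

## 2 ML and CD on a Graph

Fix $\gamma$, and let $\xi$ be a target with finite $S=\mathbb E[(\xi-\gamma)(\xi-\gamma)']$. The ML solution for the equilibrium distribution, if it exists, is the unique p.d. matrix $\hat\theta\in\mathcal L$ with

$$P\hat\theta^{-1}=PS \tag{2.1}$$

(Dempster, 1972). Let $\lambda$ be its smallest eigenvalue. A run of duration $t$ lasts

$$r\stackrel{\text{def}}{=}t\lambda \tag{2.2}$$

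relaxation times of the ML network.

Solving equation 1.1 gives the CD statistic for the adaptive weights:

$$2H_t(\theta)=P\,[\,g(\theta)+Q-S\,],\qquad g(x)\stackrel{\text{def}}{=}\int_0^{2t}e^{-ux}\,du=\frac{1-e^{-2tx}}{x}. \tag{2.3}$$

This is equation 2.9 of Movellan (2008), symmetrized and restricted to the graph. The matrix $Q$ depends on how the run begins:

- **Data start:** $X_0=\xi$, as in Hinton's rule. Then $Q=e^{-t\theta}Se^{-t\theta}$.
- **Cold start:** $X_0=\gamma$, so $Q=0$. This is Movellan's two-stage proposal, with the first stage taken to be exact and free of cost.

Learning follows the flow $d\theta/ds=2H_t(\theta)$ on $\mathcal L$. A fixed point is a zero of $H_t$.

For both starts and every $t>0$, CD has a fixed point exactly when the ML solution exists. Its trajectories are bounded in that case and unbounded otherwise (see the appendix, theorem 1). The remaining question is whether the fixed points are any good. With the data start there are two cases (see the appendix, theorem 2):

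- **Case 1:** The graph is a disjoint union of complete graphs. Then the ML solution is the only fixed point, for every $t$.
- **Case 2:** The graph is of any other kind. Then for every $t$ there is a Gaussian target with mean $\gamma$ for which no fixed point is p.d.

Thus the agreement between CD and ML extends to no graph beyond the obvious ones. However, the targets used in case 2 have small $r$. One might hope that a fixed number of relaxation times always suffices.

To test this hope, let $R_{\rm data}(n)$ be the supremum of $r$ over all graphs on $n$ units, all targets, and all $t$ for which data-start CD has a fixed point that is not p.d. Define $R_{\rm cold}(n)$ in the same way.

**2.1 Summary of Results.** The main result is (see the appendix, corollary 1)

$$\boxed{R_{\rm data}(n)=\tfrac12\log n-\Theta(\log\log n),\qquad R_{\rm cold}(n)=\tfrac14\log n-\Theta(\log\log n).} \tag{2.4}$$

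In a fully connected network, by contrast, any $r>0$ suffices for the data start. For the cold start the equation is $g(\theta)=S$, and any $r>\frac12$ suffices.

The upper bounds come with an accuracy guarantee. Let

$$\epsilon\stackrel{\text{def}}{=}\begin{cases}7ne^{-4r}+ne^{-2r}/(2er)&\text{for the data start,}\\ 7ne^{-4r}&\text{for the cold start.}\end{cases} \tag{2.5}$$

If $r\ge2$ and $\epsilon<\frac13$, the expected log likelihood of every fixed point is within $\epsilon$ of the maximum (see the appendix, theorem 3). So a window of width $O(\log\log n)$ separates run lengths at which CD can have no p.d. fixed point from those at which all its fixed points are nearly optimal.

## 3 Networks That Need Long Runs

The times $\frac12\log n$ and $\frac14\log n$ also appear as mixing times of $n$ independent Ornstein-Uhlenbeck processes (Boursier, Chafaï, & Labbé, 2023). That fact gives no lower bound for learning, since CD on independent units needs no more time than on a single unit. A lower bound requires a network that gathers many small errors in one place.

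Our networks have a *core*, wired as a hypercube, and a *periphery* whose units are connected to all core units but not to each other. The sparse wiring ties the stiffness of the uniform mode of the core to that of its many other modes. A small systematic error in those modes can therefore make the uniform mode unstable. The idea is borrowed from condensation in the spherical model (Berlin & Kac, 1952).

The periphery supplies the error. With the data start, we give peripheral units correlations that the likelihood equations ignore. These correlations decay slowly enough to make CD cancel the couplings that the ML network relies on (see the appendix, theorem 4). With the cold start, the error is the variance still missing at time $t$. In that example the target belongs to the model (see the appendix, theorem 5).

## 4 Learning the Equilibrium Means

In both examples $\mathbb E[X_0]=\mathbb E[X_t]=\mathbb E[\xi]=\gamma$, which is the most favorable of Movellan's three cases. Making $\gamma$ adaptive does not help. Its CD statistic $\theta(\mathbb E[\xi]-\mathbb E[X_t])$ equals $\theta(I-e^{-t\theta})(\mathbb E[\xi]-\gamma)$ for the data start and $\theta(\mathbb E[\xi]-\gamma)$ for the cold start. A joint fixed point with p.d. $\theta$ must therefore have $\gamma=\mathbb E[\xi]$, and the examples exclude it.

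## 5 Conclusion

Matched first moments do not make CD reliable in partially connected Gaussian diffusions, even with exact averages. In the worst case the run must last about $\frac12\log n$ relaxation times just to produce a network that has an equilibrium. Starting at the equilibrium mean halves this requirement but does not remove it.

These are worst-case statements. Both constructions use units of high degree. The first uses a target with large principal components, and the second an ill-conditioned ML network. We have not determined the run lengths needed when such features are excluded.

## Appendix: Derivations

**A.1 Notational Conventions.** For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}AB$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$, and $\preceq$ is the positive semidefinite (p.s.d.) order. When the ML solution exists, we write $\Sigma=\hat\theta^{-1}$. By equation 2.1, $\langle A,S\rangle=\langle A,\Sigma\rangle$ for $A\in\mathcal L$, so fixed points satisfy

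$$\langle A,\;g(\theta)+Q-\Sigma\rangle=0\quad\text{for all }A\in\mathcal L. \tag{A.1}$$

The substitution $(S,t,\theta)\to(cS,ct,\theta/c)$ preserves $r$, fixed points, and learning trajectories up to their speed.

The function $g$ is positive and strictly decreasing, with $g(0)=2t$, $g(-\infty)=\infty$, and $g(\infty)=0$. For $y\ge1/(2t)$ and $x\le y$,

$$-\frac{dg}{dx}(x)\ge\int_0^{1/y}ue^{-1}\,du=\frac1{2ey^2}. \tag{A.2}$$

Finally, let $\psi(x,y)\stackrel{\text{def}}{=}(x-y)(1/y-g(x))$.

**Lemma 1.** *Let $A_1,A_2$ share an orthonormal eigenbasis $e_i$, with eigenvalues $a_{1i},a_{2i}$. Let $B_1,B_2$ share an orthonormal eigenbasis $f_j$, with eigenvalues $b_{1j},b_{2j}$. Then*

$$\langle A_1-B_1,A_2-B_2\rangle=\sum_{ij}p_{ij}(a_{1i}-b_{1j})(a_{2i}-b_{2j}),$$

*where the matrix $p_{ij}=(e_i'f_j)^2$ has unit row and column sums.*

**Proof.** Expand the inner product as $\sum_{ij}[e_i'(A_1-B_1)f_j]\,[e_i'(A_2-B_2)f_j]$. ∎

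**Lemma 2.** *Let $t\ge2$ and $y\ge1$. Then*

$$\psi(x,y)\ge\begin{cases}2t-1&\text{if }x\le0,\\[2pt] 1/3&\text{if }x\le1/2,\\[2pt] \dfrac{(x-y)^2}{2xy}-7e^{-4t}&\text{if }x\ge1/2.\end{cases}$$

*In particular, $\psi(x,y)\ge-7e^{-4t}$ for all $x$.*

**Proof.** For $x\le0$, $\psi\ge y(2t-1/y)\ge2t-1$. For $x\le\frac12$, $\psi\ge\frac12(g(\frac12)-1)=\frac12-e^{-t}>\frac13$. For $x\ge\frac12$, put $z=1-x/y$. Then

$$\psi-\frac{(x-y)^2}{2xy}=\frac z{1-z}\Big(\frac z2-e^{-2tx}\Big).$$

This is negative only if $0<z<2e^{-2tx}\le2e^{-t}<0.28$. In that case $x\ge1-2e^{-t}$, so $e^{-2tx}\le e^{-2t}\exp(4te^{-t})<3e^{-2t}$. The right side is then at least $-e^{-4tx}/(2(1-z))\ge-7e^{-4t}$. ∎

**Lemma 3.** *Suppose $\hat\theta$ exists and $\lambda=1$. Let $x_i$ and $y_j$ be the eigenvalues of $\theta\in\mathcal L$ and $\hat\theta$, with $p_{ij}$ as in lemma 1. Then*

$$\langle\theta-\hat\theta,2H_t(\theta)\rangle\le\epsilon_0-\sum_{ij}p_{ij}\psi(x_i,y_j),$$

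*where $\epsilon_0=ne^{-2t}/(2et)$ for the data start and $\epsilon_0=0$ for the cold start.*

**Proof.** By lemma 1, the sum equals $\langle\theta-\hat\theta,\Sigma-g(\theta)\rangle$. For the data start, $Q\succeq0$ and $\hat\theta\succeq I$ give

$$\langle\theta-\hat\theta,Q\rangle\le\langle\theta-I,Q\rangle=\langle S,(\theta-I)e^{-2t\theta}\rangle\le\operatorname{tr}S\cdot\max_x\,(x-1)e^{-2tx}.$$

The maximum is $e^{-2t}/(2et)$, and $\operatorname{tr}S=\operatorname{tr}\Sigma\le n$. ∎

**Theorem 1.** *Let $t>0$, with either start. If $\hat\theta$ exists, CD has a fixed point and all its trajectories are bounded. For the cold start, the fixed point is then unique and attracts every trajectory. If $\hat\theta$ does not exist, there is no fixed point and every trajectory is unbounded.*

**Proof.** Suppose $\hat\theta$ exists, and scale to $\lambda=1$. Each $\psi(\cdot,y_j)$ is continuous and tends to $+\infty$ as $|x|\to\infty$. By lemma 3, $H_t$ points strictly inward on every large sphere about $\hat\theta$. This bounds the trajectories, and Brouwer's theorem gives a fixed point. (Sutskever and Tieleman, 2010, use Brouwer's theorem for regularized CD.)

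For the cold start, let $\theta^*$ be a fixed point. Lemma 1 gives $\langle\theta-\theta^*,g(\theta)-g(\theta^*)\rangle<0$ for $\theta\ne\theta^*$. Thus $\|\theta-\theta^*\|_F^2$ is a strict Lyapunov function.

Now suppose $\hat\theta$ does not exist. Then some nonzero p.s.d. $A\in\mathcal L$ has $\langle A,S\rangle=0$. Otherwise $\langle\theta,S\rangle\ge c\|\theta\|_F$ on the p.s.d. part of $\mathcal L$ for some $c>0$, and $\log\det\theta-\langle\theta,S\rangle$ would attain its maximum. For this $A$,

$$\frac d{ds}\langle A,\theta\rangle=\langle A,g(\theta)+Q\rangle>0.$$

The right side is bounded away from zero on bounded sets, which proves both claims. ∎

**Theorem 2.** *Use the data start and fix $t>0$. If the graph is a disjoint union of complete graphs, every fixed point equals $\hat\theta$. For any other graph, there is a nondegenerate Gaussian target with mean $\gamma$ for which no fixed point is p.s.d.*

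**Proof.** In the first case the equations split into blocks of the form $g(\theta)+e^{-t\theta}Se^{-t\theta}=S$. In an eigenbasis of $\theta$, they read

$$(1-e^{-t(x_i+x_j)})S_{ij}=\delta_{ij}\,g(x_i).$$

The diagonal equations give $x_iS_{ii}=1$, so $x_i>0$. The others then give $S_{ij}=0$. Thus $\theta=S^{-1}$ on each block, as in Movellan's case 3.

Any other graph has units 1, 2, 3 such that 12 and 23 are edges and 13 is not. Let

$$S=\begin{pmatrix}12&4&0\\4&3&4\\0&4&12\end{pmatrix}\oplus I,\qquad \theta_0=\frac1{108}\begin{pmatrix}29&-60&0\\-60&196&-60\\0&-60&29\end{pmatrix}\oplus I.$$

Multiplication shows that $\theta_0$ solves $P(\theta S+S\theta)=2I$. It is the only solution in $\mathcal L$, because $S$ is p.d. and so $\langle A,AS+SA\rangle>0$ for $A\ne0$. Its quadratic form at $(2,1,2,0,\dots,0)$ is $-52/108$.

Suppose there were p.s.d. fixed points along a sequence $t\to0$. Let $e_i$ be their eigenvectors. Equation A.1 with $A=\theta$ gives

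$$\sum_i\frac{1-e^{-2tx_i}}{2t}\,(1-x_i\,e_i'Se_i)=0.$$

Let $c>0$ be the smallest eigenvalue of $S$. Each term is at most $1/c$. For $t\le\frac12$, a term with $x_i\ge\max(1,1/c)$ is at most $(1-cx_i)/2$. Hence these fixed points are bounded.

On bounded sets, $2H_t=tP(2I-\theta S-S\theta)+O(t^2)$. A subsequence therefore converges to $\theta_0$, which is impossible since $\theta_0$ is not p.s.d. This proves the claim for small $t$, and rescaling $S$ proves it for any $t$. ∎

**Theorem 3.** *Suppose $\hat\theta$ exists and $r\ge2$. Use either start, with $\epsilon$ as in equation 2.5.*

1. *If $\epsilon<2r-1$, every fixed point is p.d.*
2. *If $\epsilon<\frac13$, the expected log likelihood of every fixed point is within $\epsilon$ of the maximum.*
3. *If $r^2\kappa^2\epsilon\le1/2000$, where $\kappa$ is the condition number of $\hat\theta$, the fixed point is unique and attracts every trajectory.*

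**Proof.** Scale to $\lambda=1$, so that $r=t$. Put

$$\Phi(\theta)=\sum_{ij}p_{ij}\,[\psi(x_i,y_j)+7e^{-4t}].$$

All terms are nonnegative by lemma 2, and lemma 3 becomes

$$\langle\theta-\hat\theta,2H_t(\theta)\rangle\le\epsilon-\Phi(\theta). \tag{A.3}$$

At a fixed point, $\Phi\le\epsilon$. An eigenvalue $x_i\le0$ would contribute at least $2t-1$ to $\Phi$. This proves part 1.

Whenever $\Phi<\frac13$, all $x_i$ exceed $\frac12$, and lemma 2 gives

$$\Phi\ge\sum_{ij}p_{ij}\frac{(x_i-y_j)^2}{2x_iy_j}=\tfrac12\operatorname{tr}(\theta\hat\theta^{-1}+\hat\theta\theta^{-1}-2I). \tag{A.4}$$

The right side is the sum of the two Kullback-Leibler divergences between the equilibrium distributions of $\theta$ and $\hat\theta$. By equation 2.1, one of them is the loss in expected log likelihood. This proves part 2.

For part 3, only the data start remains. Suppose $\Phi\le2\epsilon$. By equation A.4, the eigenvalues $z_i$ of $\hat\theta^{-1/2}\theta\hat\theta^{-1/2}$ satisfy $\sum_i(z_i-1)^2/z_i\le4\epsilon$. Hence $z_i\le3$ and

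$$\|\theta-\hat\theta\|_F\le\kappa\sqrt{12\epsilon}<1/t.$$

By equation A.3, every trajectory therefore enters the ball $\|\theta-\hat\theta\|_F\le1/t$ and stays there.

On this ball, eigenvalues lie in $[1-1/t,2\kappa]$. For two points of the ball, lemma 1 and equation A.2 give

$$\langle\theta_1-\theta_2,g(\theta_1)-g(\theta_2)\rangle\le-\frac{\|\theta_1-\theta_2\|_F^2}{8e\kappa^2},\qquad \|e^{-t\theta_1}-e^{-t\theta_2}\|_F\le te^{1-t}\|\theta_1-\theta_2\|_F.$$

Since $\|S\|\le n$, the Lipschitz constant of $Q$ is at most $2nte^{2-2t}\le4e^3t^2\epsilon<1/(8e\kappa^2)$. So the flow contracts the ball. ∎

**A.2 The Graphs.** The graph $G(d,\ell)$ has a core of $k=2^d$ units, wired as the $d$-dimensional hypercube. Its periphery has $k-1$ groups of $\ell$ units. Each peripheral unit is joined to all core units and to nothing else. Vectors and matrices on one part are extended by zeros to the other.

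Let $A_d$ be the adjacency matrix of the hypercube, and let $\Lambda=dI-A_d$ on the core. It has orthonormal eigenvectors $v_0,\dots,v_{k-1}$, with $v_0$ constant. The eigenvalues are $\eta_0=0$ and $\eta_j\in[2,2d]$ for $j\ge1$. The core matrix

$$N\stackrel{\text{def}}{=}v_0v_0'-(I+A_d)/k$$

vanishes on the diagonal and on the edges, so $PN=0$. It has the same eigenvectors, with eigenvalues

$$\nu_0=1-\frac{d+1}k,\qquad|\nu_j|\le\frac{d+1}k\quad(j\ge1). \tag{A.5}$$

For $j\ge1$, let $w_j$ be the indicator of group $j$ divided by $\sqrt\ell$. In the next two proofs, $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$ and are uniform in all other variables.

**Theorem 4.** *For every sufficiently large $t$, there are a graph with at most $3t^{44}e^{2t}$ units and a nondegenerate Gaussian target with mean $\gamma$ such that $r\ge t-2$ and data-start CD has no p.s.d. fixed point.*

**Proof.** *The target.* Use $G(d,\ell)$ with $t^4\le k<2t^4$ and $\ell=\lceil t^{40}e^{2t}\rceil$. Then $d=O(\log t)$. For $j\ge1$, define $\sigma_j$ and $b_j>0$ by

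$$\sigma_j=\frac1{t\eta_j-1}-3t\nu_j,\qquad b_j^2=1+t\eta_j-\frac1{\sigma_j}.$$

By equation A.5, $1/\sigma_j=t\eta_j-1+O(d^3/t)$. Hence $b_j^2=2+o(1)$ and $0<\sigma_j\le(1+o(1))/(2t)$. Let

$$\hat\theta=I+t\Lambda-\sum_{j\ge1}b_j(v_jw_j'+w_jv_j')\in\mathcal L.$$

On the plane spanned by $v_j$ and $w_j$, the matrices $\hat\theta$ and $\Sigma=\hat\theta^{-1}$ are

$$\begin{pmatrix}1+t\eta_j&-b_j\\-b_j&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\sigma_j&b_j\sigma_j\\b_j\sigma_j&1+b_j^2\sigma_j\end{pmatrix}. \tag{A.6}$$

Both equal the identity on the orthogonal complement of these planes. Bounding eigenvalues by traces gives $t^{-2}I\preceq\Sigma\preceq(1+2/t)I$. Thus $r\ge t-2$, and $\Sigma-I$ has trace norm at most $2k$.

Let $W$ have columns $w_j$, and let $I_p$ be the identity on the periphery. Take the target covariance

$$S=S_0+\tfrac\ell2WW',\qquad S_0=\Sigma-\tfrac12I_p.$$

By equation A.6, $S_0$ is p.d. and $\|S_0\|\le2$. The matrix $S-\Sigma$ is supported on pairs of distinct peripheral units. So $PS=P\Sigma$, and $\hat\theta$ is indeed the ML solution.

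Suppose that $\theta$ is a p.s.d. fixed point. Write $E=e^{-t\theta}$, and note that $\|E\|\le1$ and $\|g(\theta)\|\le2t$.

*Step 1: A rough bound on $\theta$.* Since $(x-1)e^{-2tx}\le(x-1)e^{-2t}$ for all $x$,

$$\langle\theta-I,Q\rangle\le e^{-2t}\langle\theta-I,S\rangle=e^{-2t}\langle\theta-I,\Sigma\rangle. \tag{A.7}$$

Let $x_i,e_i$ be the eigenpairs of $\theta$, and put $c_i=e_i'\Sigma e_i$. Then $c_i\ge t^{-2}$ and $\sum_i|c_i-1|\le2k$. Equation A.1 with $A=\theta-I$, combined with equation A.7, gives

$$\sum_i(x_i-1)\big(g(1)c_i-g(x_i)\big)\le0.$$

A term with $x_i\ge4t^2$ is at least $(x_i-1)/(4t^2)$. By equation A.2, any other term is at least

$$\frac{(x_i-1)^2}{32et^4}-4t^2|c_i-1|.$$

The subtracted quantities sum to $O(t^6)$. So $\sum(x_i-1)=O(t^8)$ over the first kind of term, and $\sum(x_i-1)^2=O(t^{10})$ over the second. Therefore

$$\|\theta-I\|_F=O(t^8). \tag{A.8}$$

*Step 2: The group averages barely reach the core.* Let subscripts $c$ and $p$ select core and peripheral indices, and put $Y=(\theta-I)W$. The peripheral block of $\theta$ is diagonal, so

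$$\|Y_p\|\le\|\theta-I\|_F/\sqrt\ell=O(t^{-12}e^{-t}). \tag{A.9}$$

For a unit vector $w$ in the range of $W$, Jensen's inequality gives

$$w'Ew\ge e^{-tw'\theta w}\ge e^{-t(1+\|Y_p\|)}\ge\tfrac12e^{-t}.$$

Thus $W'EW\succeq\frac12e^{-t}I$. All pairs formed by a core unit and a peripheral unit are edges, so that block of $g(\theta)+Q-\Sigma$ vanishes. Multiplying it by $W$ yields

$$\tfrac\ell2\,(EW)_c\,(W'EW)=\big[(\Sigma-g(\theta)-ES_0E)W\big]_c.$$

The right side has norm $O(t)$. Consequently,

$$\|(EW)_c\|=O(t^{-39}e^{-t}),\qquad v_0'Qv_0\le2+\tfrac\ell2\|(EW)_c\|^2=2+o(1). \tag{A.10}$$

*Step 3: Their couplings to the core are small.* Let

$$f(x)=\frac{e^{-t}-e^{-tx}}{x-1}=e^{-t}\int_0^te^{-u(x-1)}\,du,\qquad F=f(\theta).$$

For $x\ge0$, we have $e^{-t-1}/(1+x)\le f(x)\le1$. The lower bound comes from integrating up to $1/(1+x)$. By equation A.8, $\|F\|\le1$ and $\|(F_{cc})^{-1}\|=O(t^8e^t)$.

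The core rows of the identity $FY=e^{-t}W-EW$ read

$$F_{cc}Y_c=-(EW)_c-F_{cp}Y_p.$$

Equations A.9 and A.10 now give

$$\|Y_c\|=O(t^{-4}). \tag{A.11}$$

*Step 4: The contradiction.* Define two matrices that are block diagonal with respect to core and periphery:

$$\tilde\theta=(t\Lambda-I)\oplus I,\qquad\tilde\Sigma=\Big(v_0v_0'+\sum_{j\ge1}\sigma_jv_jv_j'+3tN\Big)\oplus I.$$

They share an eigenbasis. On $v_0$, their eigenvalues are $-1$ and $1+3t\nu_0$. On each other basis vector, they are $y$ and $1/y$ for some $y\ge1$.

Let $\Delta=\theta-\tilde\theta$, which lies in $\mathcal L$. For $x\ge0$, we have $(x+1)(1+3t\nu_0-g(x))\ge t/2$. Lemmas 1 and 2 therefore give

$$\langle\Delta,\tilde\Sigma-g(\theta)\rangle\ge t/2-7ne^{-4t}=t/2-o(1). \tag{A.12}$$

Since $\langle\Delta,N\rangle=0$, equations A.6, A.9, and A.11 give

$$\langle\Delta,\Sigma-\tilde\Sigma\rangle=\sum_{j\ge1}\sigma_j\big[2b_j\,v_j'\theta w_j+b_j^2\,w_j'(\theta-I)w_j\big]=O(kt^{-5})=o(1). \tag{A.13}$$

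Finally, $I-\tilde\theta\preceq2v_0v_0'$ and $\|\Sigma\|_F\le2\sqrt n$. Equations A.7, A.8, and A.10 give

$$\langle\Delta,Q\rangle\le\langle\theta-I,Q\rangle+2v_0'Qv_0\le O(e^{-2t}t^8\sqrt n)+4+o(1)=4+o(1). \tag{A.14}$$

Together, these estimates show that $\langle\Delta,\Sigma-g(\theta)-Q\rangle\ge t/2-4-o(1)>0$. This contradicts equation A.1. ∎

**Theorem 5.** *For every sufficiently large $t$, there are a graph with at most $6t^5e^{4t}$ units and a target $\mathcal N(\gamma,\hat\theta^{-1})$, with $\hat\theta\in\mathcal L$ and $r\ge t-1$, such that cold-start CD converges from every initial condition to a matrix with eigenvalue $-1/t$.*

**Proof.** Use $G(d,2)$ with $t^5e^{4t}\le k<2t^5e^{4t}$, so that $d=O(t)$. Put $q=e^{-2t}$. We construct $\theta,\hat\theta\in\mathcal L$ with $Pg(\theta)=P\hat\theta^{-1}$. Their core blocks are

$$\Big(1+\frac q{16}\Big)\frac tq\,\Lambda-\frac1tI\qquad\text{and}\qquad\frac tq\,\Lambda+I.$$

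Let $x_j$ and $y_j$ be the eigenvalues of these blocks on $v_j$. Define $Z$ by

$$g(x_0)-1/y_0=Z\nu_0. \tag{A.15}$$

Since $x_0=-1/t$ and $y_0=1$, we have $Z=O(t)$.

*One mode at a time.* Fix $j\ge1$, drop the subscript, and let $p=x/y$. Then $t/q\le x=O(t^2/q)$, and

$$p=1+q/16+o(q),\qquad xZ\nu=O\big(t^4/(qk)\big)=o(q).$$

For $\omega\in[1,2]$, put

$$K=\begin{pmatrix}x&-\sqrt x\\-\sqrt x&1+\omega\end{pmatrix},\qquad U=\begin{pmatrix}\sqrt x&0\\0&1\end{pmatrix},\qquad M=Ug(K)U.$$

We estimate $M$ from $g(K)=K^{-1}-K^{-1}e^{-2tK}$. Direct inversion gives

$$UK^{-1}U=\begin{pmatrix}1+1/\omega&1/\omega\\1/\omega&1/\omega\end{pmatrix}.$$

The larger eigenvalue of $K$ lies in $[x,x+3]$, so it contributes at most $e^{-2tx}$ to $UK^{-1}e^{-2tK}U$. Since $\det K=x\omega$, the smaller eigenvalue is $\omega_-=\omega+O(1/x)$. Its unit eigenvector $u$ is proportional to $(\sqrt x/(x-\omega_-),1)'$, so $Uu=(1,1)'+O(1/x)$. As $t/x\to0$, it follows that

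$$M=\begin{pmatrix}1+h&h\\h&h\end{pmatrix}+o(q),\qquad h=g(\omega)\in[\tfrac13,1].$$

Now define a symmetric matrix $C$ by

$$C_{11}=M_{11}-xZ\nu,\qquad C_{12}=M_{12},\qquad C_{22}=\frac{C_{12}^2}{C_{11}-p}=h+\frac q{16}+o(q).$$

Then $\det C=pC_{22}>0$, so $C$ is p.d. The matrix $\hat K=UC^{-1}U$ satisfies

$$\hat K_{11}=\frac xp=y,\qquad\frac1{\hat K_{22}}=\frac{pC_{22}}{C_{11}}=\frac h{1+h}+\frac q{16}+o(q),$$

and

$$g(K)-\hat K^{-1}=\begin{pmatrix}Z\nu&0\\0&M_{22}-C_{22}\end{pmatrix}. \tag{A.16}$$

Using $h=(1-e^{-2t\omega})/\omega$ and $g(K_{22})=1/(1+\omega)+o(q)$, we obtain

$$\big(M_{22}-C_{22}\big)+\Big(g(K_{22})-\frac1{\hat K_{22}}\Big)=\frac{\omega e^{-2t\omega}}{(1+\omega)^2}-\frac q8+o(q). \tag{A.17}$$

The left side is continuous in $\omega$. It equals $q/8+o(q)$ at $\omega=1$ and $-q/8+o(q)$ at $\omega=2$. Choose $\omega$ so that it vanishes.

*Assembly.* Let $\theta$ and $\hat\theta$ act as $K$ and $\hat K$ on the plane of $v_j$ and $w_j$. Let them act as $K_{22}$ and $\hat K_{22}$ on the direction in group $j$ orthogonal to $w_j$, and as $-1/t$ and $1$ on $v_0$. They have the prescribed core blocks and diagonal peripheral blocks, so both belong to $\mathcal L$.

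Consider $g(\theta)-\hat\theta^{-1}$. By equations A.15 and A.16, its core block is $ZN$, and its block between core and periphery is zero. Each peripheral diagonal entry is half the left side of equation A.17, hence zero. Thus $Pg(\theta)=P\hat\theta^{-1}$, and $\theta$ is a cold-start fixed point for the target $\mathcal N(\gamma,\hat\theta^{-1})$. By theorem 1, it attracts every trajectory.

Finally, $\operatorname{tr}\hat K^{-1}=C_{11}/x+C_{22}\le1+O(q)$ and $\hat K_{22}>1$. Hence $\lambda\ge1-O(q)$ and $r\ge t-1$. ∎

**Corollary 1.** *For all sufficiently large $n$,*

$$\tfrac12\log n-23\log\log n\le R_{\rm data}(n)\le\tfrac12\log n-\log\log n,$$

$$\tfrac14\log n-2\log\log n\le R_{\rm cold}(n)\le\tfrac14\log n-\tfrac14\log\log n+1.$$

**Proof.** When $r$ equals the first upper bound, $\epsilon\sim e^{-1}\log n$ and $2r-1\sim\log n$. When it equals the second, $\epsilon=7e^{-4}\log n$ and $2r-1\sim\frac12\log n$. Since $\epsilon$ decreases with $r$, part 1 of theorem 3 applies at these values and all larger ones.

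For the lower bounds, use theorem 4 with $t=\frac12\log n-22\log\log n$ and theorem 5 with $t=\frac14\log n-\frac54\log\log n$. Both graphs have at most $n$ units. Add isolated units, with independent targets of unit variance, until there are exactly $n$. This changes neither $\lambda$, which is at most 1, nor the equations for the original units. ∎

## References

Agoritsas, E., Catania, G., Decelle, A., & Seoane, B. (2023). Explaining the effects of non-convergent MCMC in the training of energy-based models. In *Proceedings of the 40th International Conference on Machine Learning*. arXiv:2301.09428.

Berlin, T. H., & Kac, M. (1952). The spherical model of a ferromagnet. *Physical Review, 86*, 821–835.

Boursier, J., Chafaï, D., & Labbé, C. (2023). Universal cutoff for Dyson Ornstein Uhlenbeck process. *Probability Theory and Related Fields, 185*, 449–512.

Carreira-Perpiñán, M. Á., & Hinton, G. E. (2005). On contrastive divergence learning. In *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics* (pp. 33–40).

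Dempster, A. P. (1972). Covariance selection. *Biometrics, 28*, 157–175.

Forbes, P. G. M., & Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra and Its Applications, 473*, 261–283.

Glaser, P., Huang, K. H., & Gretton, A. (2024). Near-optimality of contrastive divergence algorithms. In *Advances in Neural Information Processing Systems, 37*. arXiv:2510.13438.

Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation, 14*, 1771–1800.

Hyvärinen, A. (2007). Connections between score matching, contrastive divergence, and pseudolikelihood for continuous-valued variables. *IEEE Transactions on Neural Networks, 18*, 1529–1531.

Jiang, B., Wu, T.-Y., Jin, Y., & Wong, W. H. (2018). Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics, 46*, 3067–3098.

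MacKay, D. J. C. (2001). *Failures of the one-step learning algorithm*. Unpublished technical report.

Movellan, J. R. (2008). Contrastive divergence in Gaussian diffusions. *Neural Computation, 20*, 2238–2252.

Sutskever, I., & Tieleman, T. (2010). On the convergence properties of contrastive divergence. In *Proceedings of the Thirteenth International Conference on Artificial Intelligence and Statistics* (pp. 789–795).
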